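# POLYNOMIAL-TIME GLOBAL APPROXIMATION OF DISTRIBUTIONALLY ROBUST MULTIPRODUCT PRICING PROBLEMS WITH A FIXED NUMBER OF MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the complexity of the distributionally robust multiproduct pricing problem of Jiang, Sun and Chen. Demand follows a pure characteristics model, and the distribution of tastes is restricted by $d$ moment conditions. Their global method examines up to $(K+1)^\nu$ subproblems for $K$ products and $\nu$ tastes. We assume that each price is constrained separately, that utility strictly decreases in price, and that the regularization term is a nondecreasing function of the prices alone. We show that one pass over the tastes finds the least prices that earn a prescribed profit from every taste. For fixed $d$ and a fixed Slater condition number, this yields a global solution with additive error $\epsilon$ times the profit range, in time linear in the number of products, nearly linear in $\nu$ and polynomial in $1/\epsilon$. For compact convex supports, affine utilities and convex moment functions, polynomially many convex programs suffice. For unregularized linear instances with finite support and fixed $d$, no Slater condition is needed: finite price lists admit an exact polynomial-time algorithm, and price intervals above cost admit a fully polynomial-time approximation scheme. Conversely, the problem with price intervals is NP-hard already for $d=1$. Under the strong exponential time hypothesis, our dependence $\epsilon^{-d}\log(1/\epsilon)$ for unregularized problems with finite support has the optimal exponent for every $d$.

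**Key words.** pure characteristics demand model, multiproduct pricing, distributional robustness, global optimization, least element, computational complexity

**MSC codes.** 90C15, 90C26, 90C33, 90C60

## 1. Introduction.

In the pure characteristics demand model of Berry and Pakes [4], each consumer buys a product of highest utility, and no logit error smooths this choice. The profit of a firm is therefore discontinuous in its prices. Pang, Su and Lee [17] expressed the pricing problem through complementarity constraints, and Sun, Su and Chen [20] studied its regularized sample average approximation. Jiang, Sun and Chen [16] introduced the distributionally robust version, in which only moment information on the tastes is available.

For $K$ products and $\nu$ tastes, the global method of [16, Section 5.1] solves up to $(K+1)^\nu$ subproblems. For their example with ten products, the authors point to the curse of dimensionality and instead optimize one price at a time, with no global guarantee. This paper asks whether the problem can be solved globally when both $K$ and $\nu$ are large.

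We first describe the model. The target firm sells products $1,\dots,K$ at prices $p\in\mathcal P$ and has marginal costs $c$. Its rivals sell products $K+1,\dots,m$ at fixed prices, and option $0$ is to buy nothing. A consumer with taste $\xi\in\Xi\subseteq\mathbb R^s$ obtains utility $u_j(p_j,\xi)$ from option $j\in J:=\{0,\dots,m\}$, where $u_0\equiv0$. To treat all options alike, we give each $j\notin\{1,\dots,K\}$ the dummy price set $\mathcal P_j=\{0\}$ and cost $c_j=0$. The actual price of a rival is absorbed in $u_j$. The standard specification is

$$u_j(p_j,\xi)=a_j(\xi)-\alpha_j(\xi)p_j, \tag{1.1}$$

where $a_j(\xi)$ is $\beta_j(\xi)^\top x_j$ plus a demand shock, and $x_j\in\mathbb R^\ell$ is the vector of product characteristics.

Let $g$ be a continuous, strictly increasing utility of profit, and put $g_j(q):=g(q-c_j)$. As in [16], ties are resolved in favor of the firm. The second stage value function of [16, (1.5)] is then

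$$H(p,\xi)=\max\Big\{g_j(p_j):\ j\in\arg\max_{k\in J}u_k(p_k,\xi)\Big\}. \tag{1.2}$$

Given $\Psi:\Xi\to\mathbb R^d$, a closed convex cone $\mathcal K\subseteq\mathbb R^d$ and a regularization term $h$, the problem is

$$\text{(P)}\qquad v^*:=\max_{p\in\mathcal P}\vartheta(p),\qquad \vartheta(p):=\inf_{F\in\mathcal F}\mathbb E_F[H(p,\xi)]-h(p),$$

with the ambiguity set $\mathcal F:=\{F\in\mathcal M(\Xi):\mathbb E_F[\Psi(\xi)]\in\mathcal K\}$. The two ambiguity sets in [16, Examples 3.1 and 3.2], the first due to Delage and Ye [9], have $d=(s+1)^2$ and $d=s+1$. Thus $d$ is fixed once the dimension of the taste vector is fixed.

The following assumption is in force throughout, except in Proposition 4.4(i) and (ii).

*Assumption 1.1.*

(i) $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_K$, where each $\mathcal P_j\subset\mathbb R$ is nonempty and compact.

(ii) Each $u_j$ is continuous, and it is strictly decreasing in $p_j\in\mathcal P_j$.

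(iii) The function $h$ is independent of $\xi$, continuous and componentwise nondecreasing on $\mathcal P$.

(iv) $\Xi$ is compact, $\Psi$ is continuous and $\mathcal F\ne\emptyset$.

The model of [16] allows any convex compact $\mathcal P$ and a nonmonotone $h$. Either feature makes the problem NP-hard even without moment conditions (Proposition 4.4).

Some results also use the Slater condition of [16, (4.6)]: for a known $\gamma>0$,

$$\gamma\mathbb B\subseteq\mathcal K-\{\mathbb E_F[\Psi(\xi)]:F\in\mathcal M(\Xi)\}. \tag{1.3}$$

Its condition number is $\kappa:=\max\{1,\max_{\xi\in\Xi}\|\Psi(\xi)\|/\gamma\}$.

For statements about bit complexity, we call an instance *linear* if $\Xi$ is finite, (1.1) holds, $g$ is the identity, $h=0$, $\mathcal K$ is polyhedral, each $\mathcal P_j$ is an interval or a finite list, and all data are rational. Its encoding length is denoted by $L$.

Earlier complexity results suggest that (P) is intractable. With a known distribution, the model contains unit-demand envy-free pricing, which is APX-hard [13], although it is polynomially solvable for a fixed number of products [3]. When all marginal distributions of the valuations are prescribed, robust pricing is NP-hard to approximate within $K^{1/2-\epsilon}$ [2]. Explicit solutions under moment conditions are known for one product [6, 22] and for randomized sales to an additive buyer [8]. In neither setting do products substitute for one another. The closest positive result we know is that of Sturt [19], who solves robust assortment problems in polynomial time when the data come from a fixed number of past assortments. There the prices are given, and the support consists of all preference rankings.

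Our contributions, all under Assumption 1.1, are the following.

- We show that the price vectors that earn a prescribed profit from every taste, if any exist, have a least element. For finitely many tastes, one pass computes it (Theorem 2.4). Under (1.3), problem (P) therefore reduces to a search over $d+1$ scalars, whatever the number of products.
- For fixed $d$ and under (1.3), we solve (P) globally up to $\epsilon$ times the profit range (Theorem 3.2). With $\nu$ tastes and $h=0$, this takes $O((\kappa/\epsilon)^d\log(1/\epsilon)\,\nu(m+\log\nu))$ elementary operations. For convex supports, affine utilities and convex moment functions, it takes polynomially many convex programs and no discretization of $\Xi$.
- For linear instances with fixed $d$, we remove (1.3). Finite price lists admit an exact polynomial-time algorithm, and price intervals above cost admit a fully polynomial-time approximation scheme (Theorem 3.4). The sample average problem has no polynomial-time approximation scheme unless P = NP, even with six characteristics (Proposition 4.4). In this sense, moment ambiguity makes pricing easier.
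- We prove lower bounds for linear instances with price intervals (Theorem 4.3). Exact solution is NP-hard for $d=1$, and approximation within a fixed factor is NP-hard when $d$ is part of the input. Under the strong exponential time hypothesis, the exponent in $\epsilon^{-d}$ cannot be lowered for any $d$.

Two ideas behind the algorithms are classical. Bertsimas and Sim [5] solve robust discrete problems by enumerating a dual variable. Least solutions are found by monotone adjustment in ascending auctions [10] and in constraint systems closed under minima [15]. What is new here is that the dual constraints of (P) have this closure property, and that a suitable order settles all of them in one pass.

Section 2 establishes the structural properties. Section 3 presents the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

**Notations.** $\mathcal M(\Xi)$ is the set of probability distributions on $\Xi$, and $\mathbb B$ is the closed Euclidean unit ball. $\mathcal K^*:=\{\Lambda:\langle\Lambda,\Gamma\rangle\le0\ \forall\,\Gamma\in\mathcal K\}$ is the polar cone, and $\Pi$ is the projection onto it. We write $e$ for the vector of ones, $e_k$ for the $k$th unit vector and $p\wedge p'$ for the componentwise minimum. The smallest and largest values of $g_j(q)$ over $j\in J$ and $q\in\mathcal P_j$ are $\underline H$ and $\overline H$. The *profit range* is $M:=\overline H-\underline H$, and we exclude the trivial case $M=0$.

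## 2. Properties.

An option that is not a best option at $(p,\xi)$ is not a best option at nearby points. Hence $H$ is upper semicontinuous and, in particular, Borel measurable. By Fatou's lemma, $\vartheta$ is upper semicontinuous, so (P) has an optimal solution (cf. [16, Proposition 2.8]).

Our starting point is that offering $p\wedge p'$ amounts to letting the consumer choose between two price lists.

**Proposition 2.1.** *For all $p,p'\in\mathcal P$ and $\xi\in\Xi$,*
$$H(p\wedge p',\xi)\ge\min\{H(p,\xi),H(p',\xi)\}.$$

*Proof.* By symmetry, assume that the maximal utility at $p$ is at least that at $p'$. Let $k$ attain the maximum in (1.2) at $p$. Then $u_k(p_k',\xi)\le u_k(p_k,\xi)$, so $p_k\le p_k'$ by strict monotonicity. At $p\wedge p'$, option $k$ still has price $p_k$, and no option has higher utility. Thus $H(p\wedge p',\xi)\ge g_k(p_k)=H(p,\xi)$. ∎

This inequality need not survive averaging over $\xi$, because different tastes choose different lists. Moment duality, however, replaces the average by a separate constraint for each taste. For $t\in\mathbb R$ and $\Lambda\in\mathbb R^d$, define the *target*

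$$r_{t,\Lambda}(\xi):=t-\langle\Lambda,\Psi(\xi)\rangle,$$

and let $\vartheta_0(p):=\inf_{F\in\mathcal F}\mathbb E_F[H(p,\xi)]$. The next lemma is standard [18]. We include its proof because we need the bound on $\Lambda$.

**Lemma 2.2.** *Let $p\in\mathcal P$.*

*(i) If $\Lambda\in\mathcal K^*$, then $\mathbb E_F[r_{t,\Lambda}(\xi)]\ge t$ for all $F\in\mathcal F$. Hence $H(p,\cdot)\ge r_{t,\Lambda}$ implies $\vartheta_0(p)\ge t$.*

*(ii) If (1.3) holds and $t=\vartheta_0(p)$, then $H(p,\cdot)\ge r_{t,\Lambda}$ for some $\Lambda\in\mathcal K^*$ with $\|\Lambda\|\le M/\gamma$.*

*(iii) If $\Xi$ is finite and $t<\vartheta_0(p)$, then $H(p,\cdot)\ge r_{t,\Lambda}$ for some $\Lambda\in\mathcal K^*$.*

*Proof.* Part (i) follows from $\langle\Lambda,\mathbb E_F[\Psi]\rangle\le0$. For the other parts, consider

$$f(y):=\inf\{\mathbb E_F[H(p,\xi)]:F\in\mathcal M(\Xi),\ \mathbb E_F[\Psi]+y\in\mathcal K\}.$$

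This function is convex, takes values in $[\underline H,\overline H]\cup\{+\infty\}$, and has $f(0)=\vartheta_0(p)$. Suppose that $f(y)\ge t+\langle\Lambda,y\rangle$ for all $y$. For $\Gamma\in\mathcal K$, the point mass at $\xi$ is feasible for $y=\Gamma-\Psi(\xi)$, so

$$H(p,\xi)\ge r_{t,\Lambda}(\xi)+\langle\Lambda,\Gamma\rangle.$$

Scaling $\Gamma$ gives $\Lambda\in\mathcal K^*$, and $\Gamma=0$ gives $H(p,\cdot)\ge r_{t,\Lambda}$. It therefore suffices to find such an affine minorant of $f$.

Under (1.3), $f$ is finite on $\gamma\mathbb B$ and has a subgradient $\Lambda$ at $0$. If $\Lambda\ne0$, then $\gamma\|\Lambda\|\le f(\gamma\Lambda/\|\Lambda\|)-f(0)\le M$. This proves (ii).

If $\Xi$ is finite, then $f$ is lower semicontinuous, because $\mathcal M(\Xi)$ is a compact simplex and $\mathcal K$ is closed. So $f$ is the supremum of its affine minorants, which proves (iii). ∎

Together, the two results place an optimal solution in a family with $d+1$ parameters.

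**Proposition 2.3.** *If the set $D(t,\Lambda):=\{p\in\mathcal P:H(p,\cdot)\ge r_{t,\Lambda}\}$ is nonempty, it has a least element $p(t,\Lambda)$. Under (1.3),*

$$v^*=\max\{t-h(p(t,\Lambda)):\ t\in\mathbb R,\ \Lambda\in\mathcal K^*,\ D(t,\Lambda)\ne\emptyset\},$$

*and $p(t,\Lambda)$ solves (P) for every maximizer $(t,\Lambda)$.*

*Proof.* The set $D(t,\Lambda)$ is compact, and it is closed under $\wedge$ by Proposition 2.1. A minimizer of $e^\top p$ over this set is therefore its least element. For $\Lambda\in\mathcal K^*$, Lemma 2.2(i) gives

$$t-h(p(t,\Lambda))\le\vartheta(p(t,\Lambda))\le v^*.$$

Let $p^*$ be optimal, and take $(t,\Lambda)$ from Lemma 2.2(ii) at $p^*$. Then $p(t,\Lambda)\le p^*$, so $t-h(p(t,\Lambda))\ge t-h(p^*)=v^*$. ∎

We now compute least elements. Let $A_1,\dots,A_n\subseteq\Xi$ be nonempty sets, let $\tau_1\ge\dots\ge\tau_n$, and consider the requirements

$$H(p,\xi)\ge\tau_i\quad\text{for all }\xi\in A_i,\ i=1,\dots,n. \tag{2.1}$$

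The following procedure, called the *sweep*, treats the highest level first. At each level, it finds the greatest utility that a consumer can be left with. It then raises the price of every option that offers more.

- **S0** Set $p^0_j:=\min\mathcal P_j$ for $j\in J$. Perform S1 and S2 for $i=1,\dots,n$, and output $p^n$.
- **S1** Let $E_i:=\{k\in J:g_k(\max\mathcal P_k)\ge\tau_i\}$, and report failure if $E_i=\emptyset$. Otherwise set
$$q^i_k:=\min\{q\in\mathcal P_k:q\ge p^{i-1}_k,\ g_k(q)\ge\tau_i\},\qquad k\in E_i, \tag{2.2}$$
and $U_i(\xi):=\max_{k\in E_i}u_k(q_k^i,\xi)$.
- **S2** For each $j\in J$, set
$$p^i_j:=\min\{q\in\mathcal P_j:q\ge p_j^{i-1},\ u_j(q,\xi)\le U_i(\xi)\ \ \forall\,\xi\in A_i\}. \tag{2.3}$$
Report failure if one of these sets is empty.

The sets in (2.2) and (2.3) are compact, so the minima exist whenever the sets are nonempty. A later price increase might seem able to spoil an earlier requirement. The order of the levels rules this out.

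**Theorem 2.4.** *If some $p\in\mathcal P$ satisfies (2.1), then the sweep outputs the least such vector. Otherwise it reports failure.*

*Proof.* Let $p$ satisfy (2.1). We show by induction that the sweep does not fail and that $p\ge p^i$ for all $i$. Clearly $p\ge p^0$. Suppose that $p\ge p^{i-1}$. For $\xi\in A_i$, let $k$ attain the maximum in (1.2). Then $g_k(p_k)\ge\tau_i$, so $k\in E_i$ and $p_k\ge q^i_k$. For every $j\in J$,

$$u_j(p_j,\xi)\le u_k(p_k,\xi)\le u_k(q_k^i,\xi)\le U_i(\xi).$$

Thus $p_j$ belongs to the set in (2.3), and $p\ge p^i$.

It remains to show that $p^n$ satisfies (2.1) whenever the sweep does not fail. Let $k\in E_i$. The number $q^i_k$ belongs to the set defining $p^i_k$, so $p^i_k\le q_k^i$. If $i<n$, then $\tau_{i+1}\le\tau_i$ shows that $k\in E_{i+1}$ and that $q_k^i$ belongs to the set defining $q_k^{i+1}$. Hence $q^{i+1}_k\le q^i_k$. Iterating gives

$$p^i_k\le p^n_k\le q^n_k\le q_k^i,\qquad k\in E_i. \tag{2.4}$$

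Now fix $\xi\in A_i$, and let $k\in E_i$ attain $U_i(\xi)$. By (2.3) and (2.4),

$$U_i(\xi)=u_k(q^i_k,\xi)\le u_k(p^i_k,\xi)\le U_i(\xi).$$

Strict monotonicity gives $p^i_k=q^i_k$, and then (2.4) gives $p^n_k=q_k^i$. Consequently, for every $j\in J$,

$$u_j(p^n_j,\xi)\le u_j(p^i_j,\xi)\le U_i(\xi)=u_k(p_k^n,\xi).$$

So $k$ is a best option at $p^n$, and $H(p^n,\xi)\ge g_k(q^i_k)\ge\tau_i$. ∎

*Example 2.5.* Let $\mathcal P=[1,9]^2$, $c=0$ and $\alpha_j\equiv1$. Let $g$ be the identity, and let the only rival offer utility $0$. Three tastes value the two products at $(9,6)$, $(5,5)$ and $(1,4)$, and must yield profits of at least $6$, $4$ and $2$.

The first step gives $q^1=(6,6)$, $U_1=3$ and $p^1=(6,3)$. The second gives $q^2=(6,4)$, $U_2=1$ and $p^2=(6,4)$. The third gives $U_3=0$ and changes nothing, so the output is $(6,4)$. If the third valuations were $(1,3)$, then $U_3=-1$, and S2 would fail at $j=0$.

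## 3. Global solution procedures.

In this section we combine the sweep with a search over targets. We first use the Slater condition to obtain a short list of multipliers, and then remove that condition for linear instances.

### 3.1. Approximation under the Slater condition.

Assume (1.3). Fix $\epsilon\in(0,1/2]$, and put

$$\delta:=\epsilon M/3,\qquad T:=\{\underline H+i\delta:i=-1,0,\dots,\lfloor3/\epsilon\rfloor+1\}.$$

Rounding a target down to $T$ gives the requirements

$$H(p,\xi)\ge\tau\quad\text{for all }\tau\in T\text{ and all }\xi\in\Xi\text{ with }r_{t,\Lambda}(\xi)\ge\tau. \tag{3.1}$$

These have the form (2.1) once empty sets are discarded. Moreover,

$$H(p,\cdot)\ge r_{t,\Lambda}\ \Longrightarrow\ (3.1)\ \Longrightarrow\ H(p,\cdot)\ge r_{t,\Lambda}-\delta. \tag{3.2}$$

For the second implication, note that $\max T>\overline H$, so (3.1) forces $r_{t,\Lambda}<\max T$. Where $r_{t,\Lambda}\ge\min T$, rounding therefore loses less than $\delta$. Elsewhere $r_{t,\Lambda}<\underline H\le H(p,\cdot)$.

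Call a finite set $\mathcal N\subset\mathcal K^*$ a *net* if, for every $\Lambda^*\in\mathcal K^*$ with $\|\Lambda^*\|\le M/\gamma$, some $\Lambda\in\mathcal N$ satisfies

$$\langle\Lambda^*-\Lambda,\Psi(\xi)\rangle\le\delta\quad\text{for all }\xi\in\Xi. \tag{3.3}$$

The second construction below is the perceptron argument for covering numbers; see Zhang [23].

**Lemma 3.1.** *There is an explicit net with at most $\lceil3\sqrt d\,\kappa/\epsilon\rceil^d$ elements. If $|\Xi|=\nu$, there is also an explicit net with at most $(\nu+1)^{9\kappa^2/\epsilon^2}$ elements.*

*Proof.* Let $B:=\kappa\gamma$, so that $\|\Psi\|\le B$. Divide $[-M/\gamma,M/\gamma]^d$ into $\lceil3\sqrt d\,\kappa/\epsilon\rceil^d$ equal cubes. Every $\Lambda^*$ lies within $\delta/B$ of a center. Since $\Pi$ is nonexpansive, the projected centers form a net.

For finite $\Xi$, take all points reachable from $0$ in at most $9\kappa^2/\epsilon^2$ steps of the form $\Lambda\mapsto\Pi(\Lambda+\delta B^{-2}\Psi(\xi))$ with $\xi\in\Xi$. If $\Lambda$ violates (3.3) at $\xi$, the corresponding step decreases $\|\Lambda-\Lambda^*\|^2$ by at least

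$$2\delta B^{-2}\langle\Lambda^*-\Lambda,\Psi(\xi)\rangle-\delta^2B^{-2}>\delta^2B^{-2}.$$

Starting from $0$, at most $(M/\gamma)^2B^2/\delta^2=9\kappa^2/\epsilon^2$ such steps can occur before (3.3) holds. ∎

Given a net $\mathcal N$, the global procedure is as follows.

- **G1** For each $(t,\Lambda)\in T\times\mathcal N$, apply the sweep to (3.1). If it succeeds, call its output $p^{t,\Lambda}$.
- **G2** Among the successful pairs, choose $(\hat t,\hat\Lambda)$ maximizing $t-h(p^{t,\Lambda})$, and output $\hat p:=p^{\hat t,\hat\Lambda}$.

We count the following as elementary operations: arithmetic, rounding, comparisons, evaluations of the model functions and of $\Pi$, and the one-variable problems (2.2) and (2.3) for a single taste. The last are explicit formulas when (1.1) holds, $g$ is the identity and the $\mathcal P_j$ are intervals.

**Theorem 3.2.** *Let Assumption 1.1 and (1.3) hold. Then G1 and G2 output $\hat p\in\mathcal P$ with*

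$$\vartheta(\hat p)\ge v^*-\epsilon M.$$

*Put $\omega:=\log(1/\epsilon)$ if $h=0$, and $\omega:=1/\epsilon$ otherwise. The procedure can be implemented with the following costs.*

*(i) If $d$ is fixed and $|\Xi|=\nu$, it takes $O((\kappa/\epsilon)^d\,\omega\,\nu(m+\log\nu))$ elementary operations.*

*(ii) If $d$ is arbitrary and $|\Xi|=\nu$, it takes $O((\nu+1)^{9\kappa^2/\epsilon^2}\,\omega\,\nu(m+d+\log\nu))$ elementary operations.*

*(iii) Let $d$ be fixed, let $\Xi$ be convex, and let $\langle\Lambda,\Psi(\cdot)\rangle$ be convex for each $\Lambda\in\mathcal K^*$. Suppose that (1.1) holds for all $j\in J$, with $a_j,\alpha_j$ affine and $\alpha_j>0$ on $\Xi$. Then it takes exact solutions of $O((\kappa/\epsilon)^d\,\omega\,m/\epsilon)$ convex programs in at most $s+1$ variables.*

*Proof.* Let $p^*$ be optimal, put $t^*:=\vartheta_0(p^*)\in[\underline H,\overline H]$, and take $\Lambda^*$ from Lemma 2.2(ii). Choose $\Lambda\in\mathcal N$ satisfying (3.3), and choose $t\in T$ with $t^*-2\delta<t\le t^*-\delta$. Then

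$$r_{t,\Lambda}\le r_{t^*,\Lambda^*}\le H(p^*,\cdot).$$

By (3.2) and Theorem 2.4, the sweep succeeds at $(t,\Lambda)$, and $p^{t,\Lambda}\le p^*$. Since $h$ is nondecreasing,

$$\hat t-h(\hat p)\ge t-h(p^{t,\Lambda})\ge t^*-2\delta-h(p^*)=v^*-2\delta.$$

On the other hand, (3.2) and Lemma 2.2(i) give $\vartheta_0(\hat p)\ge\hat t-\delta$. Hence $\vartheta(\hat p)\ge v^*-3\delta=v^*-\epsilon M$.

We now count the work. If $h=0$, only the largest successful $t$ matters for each $\Lambda$. It can be found by bisection, because (3.1) becomes stronger as $t$ increases. So $O(\omega|\mathcal N|)$ sweeps suffice for either choice of $h$.

For finite $\Xi$, write (3.1) with one singleton set for each taste, at the highest level that applies to it. Computing and sorting the levels takes $O(\nu(d+\log\nu))$ operations, and the sweep takes $O(\nu m)$. The two nets of Lemma 3.1 give (i) and (ii).

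In case (iii), the sets $A_i=\{\xi\in\Xi:r_{t,\Lambda}(\xi)\ge\tau_i\}$ are compact and convex. Maximizing the concave function $r_{t,\Lambda}$ once shows which of them are nonempty. The utility condition in (2.3) says that

$$q\ge\max_{\xi\in A_i}\ \min_{k\in E_i}\frac{\phi_k(\xi)}{\alpha_j(\xi)},\qquad \phi_k(\xi):=a_j(\xi)-u_k(q^i_k,\xi).$$

For an affine function $\phi$, let $\bar\phi$ be the linear function with $\bar\phi(\xi,1)=\phi(\xi)$. The Charnes–Cooper substitution [7], $(\zeta,\sigma)=(\xi,1)/\alpha_j(\xi)$, turns the maximum into the convex program

$$\max\Big\{\min_{k\in E_i}\bar\phi_k(\zeta,\sigma):\ \bar\alpha_j(\zeta,\sigma)=1,\ \sigma\ge0,\ \zeta\in\sigma A_i\Big\}. \tag{3.4}$$

A sweep solves at most $(m+1)|T|=O(m/\epsilon)$ such programs. The first net of Lemma 3.1 gives (iii). ∎

*Remark 3.3.* For both ambiguity sets in [16, Examples 3.1 and 3.2], the function $\langle\Lambda,\Psi(\cdot)\rangle$ is a convex quadratic when $\Lambda\in\mathcal K^*$. If $\Xi$ is a polytope or an ellipsoid, then (3.4) is a second-order cone program.

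The ten-product problem in [16, Example 5.4] has $d=4$, $\mathcal P=[1,9]^{10}$ and $h(p)=\|p-c\|^2/81$. Suppose that no cost exceeds $9$. Raising all prices that are below cost up to cost does not increase $h$. Nor does it decrease $H$: a best option with nonnegative margin remains a best option, and no negative margin remains. We may therefore impose $p\ge c$, and then Assumption 1.1(i)–(iii) holds.

### 3.2. Linear instances without the Slater condition.

Without (1.3), the multipliers need not be bounded. For finite $\Xi$, however, only polynomially many rounded targets can occur.

**Theorem 3.4.** *Fix $d$, and consider linear instances satisfying Assumption 1.1.*

*(i) If every $\mathcal P_j$ is a finite list, a globally optimal solution of (P) can be computed in time polynomial in $L$.*

*(ii) If every $\mathcal P_j$ is an interval contained in $[c_j,\infty)$, then for any $\epsilon\in(0,1)$, a vector $\hat p\in\mathcal P$ with $\vartheta(\hat p)\ge(1-\epsilon)v^*$ can be computed in time polynomial in $L$ and $1/\epsilon$.*

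*Proof.* Each price computed by the sweep is an input number, a level plus a cost, or the image of one earlier price under an affine map whose coefficients have length $O(L)$. Encoding lengths therefore grow additively, and a sweep takes polynomial time. The value $\vartheta(p)$ is computed by one linear program.

Let $T$ be a finite set of rational levels, to be chosen below. Call two pairs $(t,\Lambda)\in\mathbb R^{d+1}$ equivalent if they give the same sign to $r_{t,\Lambda}(\xi)-\tau$ for all $\xi\in\Xi$ and $\tau\in T$. The classes are the faces of an arrangement of at most $\nu|T|$ hyperplanes, so there are $O((\nu|T|)^{d+1})$ of them [11]. Inserting the hyperplanes one at a time and using linear programming, we obtain a rational representative of each class in polynomial time. We run one sweep for each class and return the output $\hat p$ with the largest value of $\vartheta$. Let $p^*$ be optimal.

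(i) Take $T:=\{q-c_j:j\in J,\ q\in\mathcal P_j\}$. For each representative $(t',\Lambda')$, apply the sweep to the requirements $H(p,\xi)\ge r_{t',\Lambda'}(\xi)$, $\xi\in\Xi$. Since $H$ takes its values in $T$, the set $D(t',\Lambda')$ depends only on the class.

For $t<v^*$, Lemma 2.2(iii) gives $\Lambda\in\mathcal K^*$ with $p^*\in D(t,\Lambda)$. The sweep for this class outputs an element of $D(t,\Lambda)$. Thus $\vartheta(\hat p)\ge t$ by Lemma 2.2(i). Letting $t\uparrow v^*$ proves (i).

(ii) Here $H\ge0$, so every price vector is optimal if $v^*=0$. Suppose that $v^*>0$. We first bound $v^*$ from below.

Let $I:=\{\xi:H(p^*,\xi)>0\}$, and let $j(\xi)$ attain (1.2) at $p^*$ for $\xi\in I$. Put $v_1:=\min_{F\in\mathcal F}F(I)$. Let $v_2$ be the maximum of $\min_{\xi\in I}(p_{j(\xi)}-c_{j(\xi)})$ over those $p\in\mathcal P$ at which $j(\xi)$ is a best option for every $\xi\in I$. Both numbers are positive optimal values of linear programs of size polynomial in $L$, and $v^*\ge v_1v_2$. Hence $v^*\ge v_0:=2^{-\pi(L)}$ for a fixed polynomial $\pi$.

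We may assume that $1/\epsilon$ is an integer. Let $T$ consist of the numbers $(1-\epsilon/2)^i\,\overline H$, $i=0,1,\dots$, down to the first that is at most $\epsilon v_0/2$. Its size and the lengths of its elements are polynomial in $L$ and $1/\epsilon$. For each class, apply the sweep to (3.1) with this $T$. These requirements depend only on the class.

For $t<v^*$, take $\Lambda\in\mathcal K^*$ with $r_{t,\Lambda}\le H(p^*,\cdot)\le\overline H$. The sweep for this class succeeds, and its output $p$ satisfies

$$H(p,\xi)\ge(1-\epsilon/2)\big(r_{t,\Lambda}(\xi)-\epsilon v_0/2\big),\qquad\xi\in\Xi.$$

Indeed, if $r_{t,\Lambda}(\xi)\ge\min T$, rounding loses at most a factor $1-\epsilon/2$. Otherwise the right-hand side is negative. Taking expectations, using Lemma 2.2(i) and letting $t\uparrow v^*$, we obtain

$$\vartheta(\hat p)\ge(1-\epsilon/2)^2v^*\ge(1-\epsilon)v^*. \qquad ∎$$

## 4. Lower bounds.

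Step G1 searches exhaustively over $d$ multipliers. We now show that this search is essentially unavoidable. The reason is that the least prices can extract many binary digits from each multiplier and test a Boolean formula on them.

In this section $c=0$, $\alpha_j\equiv1$, $g$ is the identity, all prices of the firm are at least $1$, and there is one rival, which offers utility $0$. We describe a taste by the products it *considers* and by its valuations $a_j$ of those products. Its other valuations may be any nonpositive numbers, since those products are never best options.

Such tastes can be realized with few characteristics, by the argument that shows cyclic polytopes to be neighborly [12].

**Lemma 4.1.** *Suppose that each taste considers at most $w$ products and has rational valuations. In polynomial time one can find $x_1,\dots,x_K\in\mathbb R^{2w+2}$ and, for each taste, a vector $\beta\ge0$ such that $\beta^\top x_j=a_j$ for the products considered and $\beta^\top x_j\le0$ for the others.*

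*Proof.* Let a taste consider the set $S$. Let $R$ be the polynomial of degree less than $|S|$ with $R(j)=a_j$ for $j\in S$, and put $C:=\max_{1\le j\le K}|R(j)|$. The polynomial

$$R(x)-C\prod_{j\in S}(x-j)^2$$

equals $a_j$ at $j\in S$ and is nonpositive at the other indices. Its value at $j$ is $\hat\beta^\top\hat x_j$, where $\hat\beta$ is its coefficient vector and $\hat x_j:=(1,j,\dots,j^{2w})$. Take $x_j:=(\hat x_j,-e^\top\hat x_j)$ and $\beta:=(\hat\beta+\|\hat\beta\|_\infty e,\ \|\hat\beta\|_\infty)$. ∎

Consider a nonempty formula in conjunctive normal form with at most $w$ literals per clause, where $w\ge3$. After adding unused variables, index the variables by $(k,i)$ with $1\le k\le d$ and $1\le i\le b$. Introduce products $(k,i,+)$ and $(k,i,-)$ for the positive and negative literals. Set

$$\mathcal P=[1,6]^K,\qquad h=0,\qquad\mathcal K=\mathbb R^d_-,\qquad\eta:=\frac1{20b},\qquad\Delta:=2^{-b-1}\eta.$$

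Define reference prices $\bar p_{k,i,\pm}:=3-(i-1)/b$, with the exception $\bar p_{k,1,+}:=5$. We describe a price vector by its scaled deviations $z_j:=(p_j-\bar p_j)/\eta$. There are three kinds of tastes.

*Anchor tastes.* For each $k$ and each sign, one taste considers only $j=(k,1,\pm)$ and values it at $\bar p_j+\eta$. It has $\Psi=\mp e_k$, so its target is $t\pm\Lambda_k$.

*Link tastes.* For each $k$ and each $i<b$, there are three tastes. Each considers a set $S$ of upper products and one lower product $j$, and has a shift $\sigma$:

| upper products $S$ | lower product $j$ | shift $\sigma$ |
|---|---|---|
| $(k,i,+)$ | $(k,i+1,+)$ | $-2^{-i}$ |
| $(k,i,-)$ | $(k,i+1,+)$ | $-2^{-i}$ |
| $(k,i,+),\ (k,i,-)$ | $(k,i+1,-)$ | $2^{-i}$ |

The taste values each $j'\in S$ at $\bar p_{j'}+1$ and values $j$ at $\bar p_j+1+\eta\sigma$. Hence it weakly prefers some upper product to the lower product if and only if

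$$z_j\ge\min_{j'\in S}z_{j'}+\sigma. \tag{4.1}$$

It has $\Psi=(4-\tau_i)e_1$, where $\tau_i:=3-(i-\frac12)/b\in(2,3)$. The upper reference prices are at least $\tau_i+10\eta$, and the lower one equals $\tau_i-10\eta$.

*Clause tastes.* For each clause, one taste considers the literals $j$ of the clause and values them at $\bar p_j-2^{-b}\eta$. It has $\Psi=3e_1$. Call a literal *cheap* if $z_j\le-2^{-b}$. This taste yields a positive profit if and only if its clause contains a cheap literal.

We take $\xi:=(\beta,\Psi)$, with $\beta$ from Lemma 4.1. Then $\ell=2w+2$, and the moment conditions bound the means of $d$ coordinates of $\xi$. The uniform distribution on the anchor tastes with sign $+$ has $\mathbb E[\Psi]=-e/d$. Thus (1.3) holds with $\gamma=1/d$ and $\kappa=3d$. The instance is linear, satisfies Assumption 1.1, has $M=6$, and is constructed in polynomial time.

The link tastes implement the map $\theta\mapsto|\theta|-2^{-i}$. Repeated folding of this kind is a familiar way to produce exponentially many oscillations; see, for example, [21].

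**Lemma 4.2.** *If the formula is satisfiable, then $v^*\ge4$. Conversely, if $\vartheta(p)\ge4-\Delta$, then no two complementary literals are cheap at $p$, and making all cheap literals true satisfies the formula.*

*Proof.* Given a satisfying assignment, let $\chi_{k,i}=-1$ if variable $(k,i)$ is true, and let $\chi_{k,i}=1$ otherwise. Define, backward in $i$,

$$\theta_{k,b}:=\chi_{k,b}2^{-b},\qquad\theta_{k,i}:=\chi_{k,i}(2^{-i}+\theta_{k,i+1}).$$

By induction, $\theta_{k,i}$ has sign $\chi_{k,i}$ and $2^{-b}\le|\theta_{k,i}|\le2^{1-i}-2^{-b}$. In particular, $\theta_{k,i+1}=|\theta_{k,i}|-2^{-i}$. Set

$$z_{k,i,\pm}:=\pm\theta_{k,i},\qquad t:=4,\qquad\Lambda_k:=1+\eta\theta_{k,1}.$$

Then $p\in\mathcal P$, $\Lambda\in\mathcal K^*$, and every true literal is cheap. We check the target of each taste.

- An anchor taste buys and pays $5+\eta\theta_{k,1}$ or $3-\eta\theta_{k,1}$, which is exactly its target.
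- For a link taste, (4.1) holds and the upper products have positive utility. It pays at least $\tau_i+9\eta$, while its target is at most $\tau_i+2\eta$.
- A clause taste buys and pays more than $2$, while its target is at most $1+3\eta$.

Lemma 2.2(i) gives $\vartheta(p)\ge4$.

Conversely, suppose that $\vartheta(p)\ge t:=4-\Delta$. By Lemma 2.2(ii), $H(p,\cdot)\ge r_{t,\Lambda}$ for some $\Lambda$. An anchor taste pays at most its valuation, so $t+\Lambda_k\le5+\eta$ and $t-\Lambda_k\le3+\eta$. Hence $|\Lambda_k-1|\le\eta+\Delta\le2\eta$.

The targets of the anchor, link and clause tastes are therefore at least $3-3\eta$, $\tau_i-5\eta$ and $1-7\eta$, respectively. All are positive, so every taste buys from the firm. In particular, every clause contains a cheap literal.

Fix $k$. The two anchor tastes buy, and together they pay at least $2t=8-2\Delta$. Thus

$$z_{k,1,\pm}\le1,\qquad z_{k,1,+}+z_{k,1,-}\ge-2^{-b}. \tag{4.2}$$

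For a link taste, consider the product attaining (1.2). If it is an upper product, then (4.1) holds. If it is the lower product $j$, then $p_j\ge\tau_i-5\eta$, that is, $z_j\ge5$. In either case,

$$z_j\ge\min\Big\{5,\ \min_{j'\in S}z_{j'}+\sigma\Big\}. \tag{4.3}$$

Define $\zeta_1^\pm:=z_{k,1,\pm}$ and

$$\zeta^+_{i+1}:=\max\{\zeta_i^+,\zeta_i^-\}-2^{-i},\qquad\zeta^-_{i+1}:=\min\{\zeta_i^+,\zeta_i^-\}+2^{-i}.$$

By (4.2), all these numbers are at most $2$. Applying (4.3) to the three link tastes, we obtain $z_{k,i,\pm}\ge\zeta_i^\pm$ by induction on $i$. The recursion preserves the sum $\zeta^+_i+\zeta^-_i$. So (4.2) gives

$$z_{k,i,+}+z_{k,i,-}\ge-2^{-b}\quad\text{for all }i.$$

Two cheap literals would have sum at most $-2^{1-b}$. Hence complementary literals are never both cheap. ∎

The strong exponential time hypothesis (SETH), which originates in [14], states the following. For every $\rho<1$ there is a $w$ such that satisfiability of formulas with $n$ variables and at most $w$ literals per clause cannot be decided in time $O(2^{\rho n})$.

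**Theorem 4.3.** *Consider linear instances that satisfy Assumption 1.1, with $\mathcal P=[1,6]^K$, $\mathcal K=\mathbb R^d_-$, and (1.3) holding with $\kappa=3d$.*

*(i) Deciding whether $v^*\ge4$ is NP-hard, even for $d=1$ and $\ell=8$.*

*(ii) Assume SETH, and fix $d\ge1$ and a real $d'\in(0,d)$. No algorithm finds, for every such instance and every $\epsilon\in(0,1/2]$, a vector $p$ with $\vartheta(p)\ge v^*-\epsilon M$ in time $\epsilon^{-d'}L^{O(1)}$.*

*(iii) If $d$ is part of the input, finding $p$ with $\vartheta(p)\ge\frac{319}{320}v^*$ is NP-hard, even for $\ell=8$.*

*Proof.* Let the formula have $n$ variables. For (i), apply Lemma 4.2 with $w=3$, $d=1$ and $b=n$. For (iii), apply it with $w=3$, $d=n$ and $b=1$. Then $\Delta=1/80$ and $4-\Delta=4\cdot\frac{319}{320}$.

For (ii), fix any $w\ge3$, and take $b=\lceil n/d\rceil$ and $\epsilon=\Delta/6=2^{-b}/(240b)$. Run the supposed algorithm. By Lemma 4.2, the formula is satisfiable if and only if the cheap literals of the output are consistent and meet every clause. This decides satisfiability in time $2^{(d'/d)n}n^{O(1)}$. Since $d'/d<1$ does not depend on $w$, this contradicts SETH. ∎

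On these instances, Theorem 3.2(i) and the bound on encoding lengths in the proof of Theorem 3.4 give running time $\epsilon^{-d}(L+\log(1/\epsilon))^{O(1)}$. Under SETH, the optimal exponent of $1/\epsilon$ is therefore exactly $d$.

Finally, we examine the restrictions on $\mathcal P$ and $h$, and compare (P) with the sample average problem. The proof adapts the vertex cover reduction of Guruswami et al. [13]. Part (iii) is their result combined with Lemma 4.1.

**Proposition 4.4.** *The following statements hold for finite $\Xi$ and $\ell=6$.*

*(i) Problem (P) with $\mathcal F=\mathcal M(\Xi)$ and $h=0$ is NP-hard if $\mathcal P$ may be a box cut by one linear inequality.*

*(ii) Problem (P) with $\mathcal F=\mathcal M(\Xi)$ and a box $\mathcal P$ is NP-hard if $h$ may be a convex quadratic.*

*(iii) Maximizing $\frac1\nu\sum_{\xi\in\Xi}H(p,\xi)$ over a box has no polynomial-time approximation scheme unless P = NP.*

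*Proof.* Take a cubic graph with $K$ vertices and minimum vertex cover size $k^*$. It has $3K/2$ edges, so $k^*\ge K/2$. Minimum vertex cover in cubic graphs is APX-hard [1]. Introduce one product for each vertex, with price in $[1,2]$. For each edge, introduce a taste that values both endpoints at $1$. Lemma 4.1 applies with $w=2$. If $\mathcal F=\mathcal M(\Xi)$, then $\vartheta_0(p)=1$ when $\{j:p_j=1\}$ is a vertex cover, and $\vartheta_0(p)=0$ otherwise.

For (i), add the constraint $e^\top p\ge2K-k$. Then $v^*=1$ if and only if $k^*\le k$. For (ii), take $h(p)=\|p-2e\|^2/K$. Then $v^*=1-k^*/K$.

For (iii), add for each vertex a taste that values that product at $2$. Given any $p$, raise all prices above $1$ to $2$. Then, while some edge has no endpoint priced at $1$, lower the price of one of its endpoints to $1$. These changes do not decrease the total profit. They end with a vertex cover $C$ and total profit $7K/2-|C|$. The optimal total is thus $7K/2-k^*\le6k^*$, and a $(1-\epsilon)$-approximation yields a cover with $|C|\le(1+6\epsilon)k^*$. ∎

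## 5. Conclusions.

Under Assumption 1.1, a dual multiplier of problem (P) assigns a profit target to each taste, and for finite supports one sweep finds the least prices that meet these targets. For linear instances with a fixed number of moments, this gives exact solutions for price lists and a fully polynomial-time approximation scheme for price intervals above cost, with any number of products and tastes. Under the Slater condition, the method also handles nondecreasing regularization terms, and it handles convex supports with affine utilities and convex moment functions.

For linear instances with price intervals, exact solution is NP-hard with one moment condition, and the exponent in $\epsilon^{-d}$ is optimal under SETH. These lower bounds concern finite supports and $h=0$. We have not determined the best exponent for convex supports or for $h\ne0$, and we have not tested the procedures numerically.

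## REFERENCES

[1] P. Alimonti and V. Kann, *Some APX-completeness results for cubic graphs*, Theoret. Comput. Sci., 237 (2000), pp. 123–134.

[2] M. Babaioff, M. Feldman, Y. A. Gonczarowski, B. Lucier, and I. Talgam-Cohen, *Escaping cannibalization? Correlation-robust pricing for a unit-demand buyer*, arXiv:2003.05913, 2020.

[3] M. Bernasconi, M. Castiglioni, and A. Celli, *Agent-designed contracts: How to sell hidden actions*, arXiv:2402.16547, 2024.

[4] S. Berry and A. Pakes, *The pure characteristics demand model*, Internat. Econom. Rev., 48 (2007), pp. 1193–1225.

[5] D. Bertsimas and M. Sim, *Robust discrete optimization and network flows*, Math. Program., 98 (2003), pp. 49–71.

[6] V. Carrasco, V. Farinha Luz, N. Kos, M. Messner, P. Monteiro, and H. Moreira, *Optimal selling mechanisms under moment conditions*, J. Econom. Theory, 177 (2018), pp. 245–279.

[7] A. Charnes and W. W. Cooper, *Programming with linear fractional functionals*, Naval Res. Logist. Quart., 9 (1962), pp. 181–186.

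[8] Y.-K. Che and W. Zhong, *Robustly optimal mechanisms for selling multiple goods*, arXiv:2105.02828, 2021.

[9] E. Delage and Y. Ye, *Distributionally robust optimization under moment uncertainty with application to data-driven problems*, Oper. Res., 58 (2010), pp. 595–612.

[10] G. Demange, D. Gale, and M. Sotomayor, *Multi-item auctions*, J. Polit. Econ., 94 (1986), pp. 863–872.

[11] H. Edelsbrunner, *Algorithms in Combinatorial Geometry*, Springer, Berlin, 1987.

[12] D. Gale, *Neighborly and cyclic polytopes*, in Convexity, Proc. Sympos. Pure Math. 7, AMS, Providence, 1963, pp. 225–232.

[13] V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry, *On profit-maximizing envy-free pricing*, in Proc. 16th ACM-SIAM Symposium on Discrete Algorithms, 2005, pp. 1164–1173.

[14] R. Impagliazzo and R. Paturi, *On the complexity of k-SAT*, J. Comput. System Sci., 62 (2001), pp. 367–375.

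[15] P. G. Jeavons and M. C. Cooper, *Tractable constraints on ordered domains*, Artificial Intelligence, 79 (1995), pp. 327–339.

[16] J. Jiang, H. Sun, and X. Chen, *Data-driven distributionally robust multiproduct pricing problems under pure characteristics demand models*, SIAM J. Optim., 34 (2024), pp. 2917–2942.

[17] J.-S. Pang, C.-L. Su, and Y.-C. Lee, *A constructive approach to estimating pure characteristics demand models with pricing*, Oper. Res., 63 (2015), pp. 639–659.

[18] A. Shapiro, *On duality theory of conic linear problems*, in Semi-infinite Programming, Springer, 2001, pp. 135–165.

[19] B. Sturt, *The value of robust assortment optimization under ranking-based choice models*, arXiv:2112.05010, 2021.

[20] H. Sun, C.-L. Su, and X. Chen, *SAA-regularized methods for multiproduct price optimization under the pure characteristics demand model*, Math. Program., 165 (2017), pp. 361–389.

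[21] M. Telgarsky, *Benefits of depth in neural networks*, in Proc. 29th Conference on Learning Theory, 2016, pp. 1517–1539.

[22] T. S. G. van Eck, P. Kleer, and J. S. H. van Leeuwaarden, *Mean-variance finite-menu pricing*, arXiv:2611.36348, 2026.

[23] T. Zhang, *Covering number bounds of certain regularized linear function classes*, J. Mach. Learn. Res., 2 (2002), pp. 527–550.
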